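# Uniqueness versus Stability of Weighted Centers in Self-Scaled Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear programming every positive target has a unique weighted center, and the sensitivity of this center to relative changes of the target is bounded independently of the data and of the duality gap. We ask whether a target map for a non-polyhedral symmetric cone can have both properties. The answer is negative for every continuous map that is independent of the data, homogeneous in $x$ and in $s$, and conjugate to $x^{1/2}sx^{1/2}$. This class contains the target maps of all homogeneous congruent square-root fields. Suppose that such a map gives unique centers, in all problems, to targets with a sufficiently dominant eigenvalue. Then, for almost every member of a family of least squares problems and every small duality gap $\delta$, two such targets at relative distance at most $\delta^\theta$ have centers a fixed distance apart. Here $\theta>0$ depends only on the cone. For orthogonally equivariant maps on real matrices we give an explicit spectral condition under which every $\theta<1/2$ is valid, and we show that $1/2$ cannot be exceeded. For $2\times2$ matrices no equivariance is needed, and the sharp threshold for the eigenvalue ratio is $7+4\sqrt3$.

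**Key words.** symmetric cones, interior-point methods, square-root fields, target maps, weighted analytic centers, conditioning, monotone operators.

**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 90C22, 90C31, 47H05.

## 1 Introduction

Self-scaled conic programming [14] deals with pairs of problems

$$
\text{(P)}\ \ \inf\{\langle x,s_0\rangle: x\in (L+x_0)\cap K\},\qquad
\text{(D)}\ \ \inf\{\langle x_0,s\rangle: s\in (L^\perp+s_0)\cap K\},
\tag{1.1}
$$

where $K$ is a symmetric cone, $L$ is a subspace, and $x_0,s_0$ lie in the interior $K^\circ$. We call such a pair a *problem* and write $\mathcal F^\circ$ for its set of strictly feasible points $z=(x,s)$. Distances between points are measured in the Hessian metric of the logarithmic barrier.

When $K$ is the orthant, target-following methods [9] rest on two properties of the map $\gamma(x,s)=(x_1s_1,\dots,x_ns_n)$. The first is *uniqueness*: every positive target $v$ is attained at exactly one point $z(v)\in\mathcal F^\circ$, its weighted center. The second is *stability*: if all entries of $v$ and $v'$ are at least $\lambda$, then

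$$
\operatorname{dist}\big(z(\delta v),z(\delta v')\big)\le \|v-v'\|/\lambda
\tag{1.2}
$$

for every problem and every $\delta>0$. Stability is what allows a path of targets to be divided into short steps without looking at the data.

Hauser [6, 7] extended $\gamma$ to symmetric cones by means of *square-root fields*. Such a field is determined only up to an orthogonal factor that may vary with $(x,s)$, so there is an infinite-dimensional family of target maps. The Jacobian of each splits as $\gamma'=M+R$, where $M$ is the rescaled Nesterov–Todd operator and $R$ vanishes on the central path. For congruent fields, nonsingularity of $\gamma'$ implies uniqueness [7, Theorem 5.3]. Stability amounts to a bound on $M\gamma'^{-1}$, which in linear programming is the identity. It is natural to ask whether the orthogonal factor can be chosen, once and for all problems, so as to obtain both properties.

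Earlier work studies particular maps. Monteiro–Pang [12] treat $(xs+sx)/2$, which does not preserve the spectrum of $xs$ and whose positive definite targets cover only part of $\mathcal F^\circ$; see [11] for recent results. Monteiro–Tsuchiya [13] and Monteiro–Zanjácomo [15] treat $x^{1/2}sx^{1/2}$ and related maps in neighborhoods of the central path. Sturm–Zhang [16] prescribe only the eigenvalues, at the price of uniqueness. Hauser [8] builds a transformation from the Nesterov–Todd flow of the given problem. Closest to our subject is the work of Chua [1, 2], whose weighted centers are unique and fill $\mathcal F^\circ$ for every problem. Uniqueness alone is therefore attainable. We know of no earlier obstruction to stability that applies to all such constructions.

We prove such an obstruction for *admissible* maps: those that are continuous, independent of the data, homogeneous in each variable, and conjugate to $x^{1/2}sx^{1/2}$ (Definition 2.3). On every non-polyhedral symmetric cone, uniqueness for suitable targets with one dominant eigenvalue forces the best constant in (1.2) to grow at least like a power of $1/\delta$. This happens on a fixed least squares problem, for almost every choice of its data (Theorem 5.2). Hence only the orthant has a homogeneous congruent square-root field for which $M\gamma'^{-1}$ is bounded, uniformly in the data, on every wide neighborhood of the central path (Corollary 5.3).

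The constants in this theorem come from a compactness argument. Section 6 gives explicit and sharp ones for real matrices, assuming orthogonal equivariance if the order exceeds two. For $2\times 2$ matrices, the map $x^{1/2}sx^{1/2}$ has both properties at eigenvalue ratios below $7+4\sqrt3$, and no admissible map has both at any larger ratio.

The proof starts from an inequality between centers of *different* problems, which follows from uniqueness (Section 3). This inequality drives most weighted paths into one of two extreme regimes and keeps them there (Section 4). Some targets must have centers between the two regimes, and these targets are squeezed into a set of vanishing measure.

The offending targets have equal eigenvalues and differ by a small rotation. Our results therefore do not conflict with the complexity bounds in [2]. They also say nothing about maps that depend on the data, are not homogeneous, or change the spectrum.

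## 2 Background results and conventions

We use [3] for Jordan algebras. Let $K$ be the cone of squares of a Euclidean Jordan algebra $E$ of rank $r$, with identity $e$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and quadratic representation $P$. We use the barrier $F=-\ln\det$, so that $F''(x)=P(x)^{-1}$. For real symmetric matrices, $P(x)s=xsx$.

Let $\mathcal Q$ be the identity component of the group of algebra automorphisms. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_r$. For $z=(x,s)$ and $d=(d_x,d_s)$ put

$$
\|d\|_z^2=\langle d_x,F''(x)d_x\rangle+\langle d_s,F''(s)d_s\rangle ,
$$

and let $\operatorname{dist}$ be the resulting Riemannian distance on $K^\circ\times K^\circ$. The scaling point $w$ of $z$ is defined by $F''(w)x=s$.

**Definition 2.1 (Hauser).** Let $V$ be a Euclidean space of the same dimension as $E$, and let $e_V\in V$. A *square-root field* is a pair of $C^1$ fields $X,S:K^\circ\times K^\circ\to\operatorname{Lin}(E,V)$ with

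$$
X^*X=P(x),\quad S^*S=P(s),\quad S=XF''(w),\quad Xx^{-1}=e_V .
$$

It is *congruent* if the cone $K_V=X(x,s)K$ is constant, and *homogeneous* if $X(\tau x,\sigma s)=\tau X(x,s)$ for $\tau,\sigma>0$. Its *target map* is $\gamma(x,s)=X(x,s)s$.

For a given problem, $\gamma'(z)$ denotes the derivative of $\gamma$ along $L\oplus L^\perp$, and $M(z)d=Sd_x+Xd_s$ on this space. A congruent field is *regular* for the problem if $\gamma'$ is nonsingular on $\mathcal F^\circ$.

**Theorem 2.2 (Hauser [7, Theorem 5.3]).** *If a square-root field is regular for a problem, then $\gamma:\mathcal F^\circ\to K_V^\circ$ is a diffeomorphism.* □

For a congruent field we identify $V$ with $E$ through the isometry $X(e,e)$. Then $K_V=K$ and $e_V=e$.

**Definition 2.3.** A continuous map $\gamma:K^\circ\times K^\circ\to K^\circ$ is *admissible* if

$$
\gamma(x,s)\in\mathcal Q\,P(x^{1/2})s\qquad\text{and}\qquad\gamma(\tau x,\sigma s)=\tau\sigma\,\gamma(x,s)\quad(\tau,\sigma>0).
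$$

Let $\mathcal T=\mathcal Qv_0$ be the orbit of some $v_0\in K^\circ$ of trace one. We say that $\gamma$ has *unique centers over* $\mathcal T$ if, for every problem, every $v\in\mathcal T$ and every $\delta>0$, exactly one $z\in\mathcal F^\circ$ satisfies $\gamma(z)=\delta v$.

Since $\operatorname{tr}\gamma(x,s)=\langle x,s\rangle$, the number $\delta$ is the duality gap of this center.

**Lemma 2.4.**

*i) The target map of a homogeneous congruent square-root field is admissible.*

*ii) For a congruent field, $z\in\mathcal F^\circ$ and $d\in L\oplus L^\perp$,*

$$
\lambda_r(\gamma(z))\,\|d\|_z\le\|M(z)d\|\le\lambda_1(\gamma(z))\,\|d\|_z .
$$

*Proof.* i) The operator $X(x,s)P(x^{-1/2})$ is orthogonal, preserves $K$ and fixes $e$, so it is an algebra automorphism. It is continuous in $(x,s)$ and equals the identity at $(e,e)$, so it lies in $\mathcal Q$. Homogeneity of $\gamma$ is immediate.

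ii) We have $\|Md\|^2=\langle y,P(x)y\rangle$ with $y=F''(w)d_x+d_s$. All three terms of the claim are invariant under $(x,s)\mapsto(gx,g^{-*}s)$ for $g=P(w^{-1/2})$. We may thus assume $w=e$ and $x=s$. Then the spectrum of $P(x)$ lies in $[\lambda_r(\gamma),\lambda_1(\gamma)]$, and $\|y\|^2=\|d_x\|^2+\|d_s\|^2$. Both bounds follow. □

For the classical map on the orthant we have $\gamma'=M$, and part ii) gives (1.2).

**Example 2.5 (Chua [1]).** For real symmetric matrices, let $\Pi_\tau$ be the orthogonal projector onto the sum of the eigenspaces of $sx$ with eigenvalues above $\tau$. Set

$$
\gamma_C(x,s)=\int_0^\infty\Pi_\tau\,d\tau .
$$

This map is continuous by dominated convergence, and it is admissible. Let the columns of $W_i$ be orthonormal eigenvectors for the $i$ largest eigenvalues of $v$. With $\lambda_{r+1}=0$, put

$$
F_v(x)=-\sum_i\big(\lambda_i(v)-\lambda_{i+1}(v)\big)\ln\det(W_i^TxW_i).
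$$

The matrix $sx$ is self-adjoint for the inner product defined by $x$, and its spectral decomposition shows that $\gamma_C(x,s)=v$ is equivalent to $s=-F_v'(x)$. The centers of $\gamma_C$ are therefore Chua's weighted centers, up to exchanging $x$ and $s$. They are the nondegenerate minimizers of convex barrier problems and are unique over every orbit.

## 3 Weighted centers of a least squares problem

From now on $K$ is not polyhedral. We fix a primitive idempotent $f$ in a simple ideal of rank at least two. Its Peirce decomposition is $E=\mathbb Rf\oplus H\oplus E_0$, where $H=E_{1/2}(f)$ has dimension $k\ge1$. On $H$ we use the inner product $b\cdot c=\frac12\langle b,c\rangle$, with norm $|\cdot|$ and closed balls $B(\zeta,\rho)$.

For $c\in H$, let $(\mathrm{LS}_c)$ be the problem with $L=\mathbb Rf\oplus H$ whose feasible points have the form

$$
x=yf+b+(e-f),\qquad s=f-c+Z\qquad(y\in\mathbb R,\ b\in H,\ Z\in E_0).
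$$

For real matrices these are

$$
x=\begin{pmatrix}y&b^T\\ b&I\end{pmatrix},\qquad s=\begin{pmatrix}1&-c^T\\-c&Z\end{pmatrix}.
$$

The primal problem minimizes $y-2b\cdot c$ subject to $y\ge|b|^2$, which amounts to minimizing $|b-c|^2$. Put

$$
p=y-|b|^2,\qquad q=\operatorname{tr}Z-|c|^2,\qquad u=c-b .
$$

If $(x,s)$ is feasible for $(\mathrm{LS}_c)$ and $(x',s')$ is feasible for $(\mathrm{LS}_{c'})$, then

$$
\langle x,s'\rangle=p+q'+|b-c'|^2 .
\tag{3.1}
$$

The Frobenius transformation $T_b$ [3, Section VI.3] is an automorphism of $K$, continuous in $b$, with $T_0$ the identity and

$$
T_bf=f,\qquad T_bh=h+2(b\cdot h)f\ \ (h\in H),\qquad T_b(e-f)=e-f+b+|b|^2f .
$$

Hence $x=T_b(pf+e-f)$, and $x\in K^\circ$ exactly when $p>0$. In this case $x=ge$ for $g=T_bP(\sqrt p\,f+e-f)$.

**Lemma 3.1.** *For each $c$, the map $(x,s)\mapsto U=g^*s$ is a bijection from the strictly feasible set of $(\mathrm{LS}_c)$ onto $K^\circ$. Its inverse is jointly continuous in $U$ and $c$. Moreover, with $\delta=\langle x,s\rangle$:*

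*i) $U\in\mathcal Q\,P(x^{1/2})s$, and $U=pf-\sqrt p\,u+U_0$ with $U_0\in E_0$;*

*ii) $p,q>0$ and $2pq\le\delta^2-\|U\|^2$;*

*iii) the function $\psi=\ln(p/q)$ is $\sqrt2$-Lipschitz with respect to $\operatorname{dist}$.*

*Proof.* We have $gf=pf$ and $gh=\sqrt p\,(h+2(b\cdot h)f)$ for $h\in H$. So $s\in f-c+E_0$ if and only if $g^*s\in pf-\sqrt p\,(c-b)+E_0$. Thus any $U\in K^\circ$ determines, in turn and continuously, $p$, $b$, $g$, $x=ge$ and $s=g^{-*}U$.

The cone automorphism $P(x^{-1/2})g$ fixes $e$, is continuous in $(p,b)$, and is the identity at $(1,0)$. It therefore lies in $\mathcal Q$, which completes i).

Next,

$$
1/p=\langle f,x^{-1}\rangle,\qquad q=\langle T_c(e-f),s\rangle ,
\tag{3.2}
$$

so $q>0$. Since $U_0\in K$ has trace $\delta-p$, and $\delta=p+q+|u|^2$, we get

$$
\|U\|^2\le p^2+2p|u|^2+(\delta-p)^2=\delta^2-2pq .
$$

Finally, for $a\in K\setminus\{0\}$ the function $\ln\langle a,\cdot\rangle$ is 1-Lipschitz in the barrier metric, and inversion is an isometry. Hence iii) follows from (3.2). □

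Suppose that $\gamma$ is admissible and has unique centers over $\mathcal T$. By Lemma 3.1, for fixed $c$ and $\delta$ the correspondence $U/\delta\mapsto\gamma/\delta$ is a continuous bijection

$$
h_{c,\delta}:\mathcal T\to\mathcal T .
\tag{3.3}
$$

It is jointly continuous in all its arguments, and $\mathcal T$ is compact. So it is a homeomorphism, and the center $z_c(\delta v)$ of $(\mathrm{LS}_c)$ is continuous in $(c,\delta,v)$.

**Lemma 3.2.** *If $v\in\mathcal T$, $\gamma(x,s)=\delta v$ and $\gamma(x',s')=\delta'v$, then $\langle x,s'\rangle\langle x',s\rangle\ge\delta\delta'$.*

*Proof.* By homogeneity we may take $\delta=\delta'=1$. If the product is less than one, then

$$
\langle\tau x-x',\tau^{-1}s-s'\rangle=2-\tau\langle x,s'\rangle-\tau^{-1}\langle x',s\rangle
$$

vanishes for two distinct values $\tau>0$. For each of them, $(\tau x,\tau^{-1}s)$ and $(x',s')$ are centers for $v$ in the problem with $x_0=x'$, $s_0=s'$ and $L=\mathbb R(\tau x-x')$. Uniqueness gives $\tau x=x'$ for both values, which is impossible. □

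**Definition 3.3.** A *point* is a quadruple $\xi=(b,c,p,q)\in H\times H\times[0,\infty)^2$ whose *level* $\delta=p+q+|b-c|^2$ is positive. A set $\Gamma$ of points is a *leaf* if the following two conditions hold.

i) Any two points $\xi,\xi'\in\Gamma$ satisfy $\Phi\Phi'\ge\delta\delta'$, where

$$
\Phi=p+q'+|b-c'|^2,\qquad\Phi'=p'+q+|b'-c|^2 .
$$

ii) For all $m\in H$ and $\delta>0$, some point of $\Gamma$ has level $\delta$ and $b+c=2m$.

It is an *$\varepsilon$-leaf* if, in addition, $pq\le\varepsilon\delta^2$ at all its points. We write $\Gamma_\delta$ for the set of points of level $\delta$.

**Proposition 3.4.** *Fix $v\in\mathcal T$. The quadruples of the centers $z_c(\delta v)$, for $c\in H$ and $\delta>0$, form an $\varepsilon$-leaf with $\varepsilon=1-\lambda_1(v)$.*

*Proof.* Condition i) follows from (3.1) and Lemma 3.2. For fixed $\delta$, the map $c\mapsto(b+c)/2$ is continuous and moves points by at most $\sqrt\delta/2$. It is onto by Brouwer's theorem, which gives condition ii). Lemma 3.1 ii) yields $2pq\le\delta^2(1-\lambda_1(v)^2)\le2\varepsilon\delta^2$. □

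## 4 The geometry of leaves

The class of $\varepsilon$-leaves is invariant under simultaneous translation of $b$ and $c$, under the dilations $\xi\mapsto(\tau b,\tau c,\tau^2p,\tau^2q)$, and under the exchange $(b,p)\leftrightarrow(c,q)$.

The parametrization by $b+c$ is Minty's device for monotone operators [10]. It may also help to picture a $0$-leaf as a family of geodesics in the hyperbolic space with boundary $H\cup\{\infty\}$. Such families and their endpoints are studied in [4, 17], but we use no results from this theory.

For two points of a leaf write $t=b'-b$, $u=c-b$ and $u'=c'-b'$. Then

$$
\Phi=\delta'+p-p'+|t|^2+2t\cdot u',\qquad\Phi'=\delta+p'-p+|t|^2-2t\cdot u .
\tag{4.1}
$$

The arithmetic-geometric mean inequality gives $\Phi/\delta'+\Phi'/\delta\ge2$, that is,

$$
2t\cdot\Big(\frac{u'}{\delta'}-\frac u\delta\Big)+|t|^2\Big(\frac1\delta+\frac1{\delta'}\Big)+(p'-p)\Big(\frac1\delta-\frac1{\delta'}\Big)\ge0 .
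\tag{4.2}
$$

**Lemma 4.1.** *Let $\Gamma$ be a leaf.*

*i) Points of equal level satisfy $(b'-b)\cdot(c'-c)\ge0$.*

*ii) The point $\xi(m,\delta)$ in Definition 3.3 ii) is unique. The maps $\xi(\cdot,\cdot)$ of all leaves are equicontinuous on compact subsets of $H\times(0,\infty)$. Every sequence of $\varepsilon_j$-leaves with $\varepsilon_j\to0$ has a subsequence whose maps converge locally uniformly to the map of a $0$-leaf.*

*iii) For $0\le\kappa\le1$, the function $b+\kappa u$ maps $\Gamma_\delta$ onto $H$.*

*iv) There are continuous functions $p_\delta,q_\delta$ on $H$, nondecreasing in $\delta$, such that $p=p_\delta(b)$ and $q=q_\delta(c)$ on $\Gamma_\delta$.*

*v) $p_\delta(\zeta)+q_\delta(\zeta)\ge\delta/4$ for all $\zeta\in H$.*

*Proof.* Part i) is (4.2) with $\delta=\delta'$. If also $b=b'$, then $\Phi\Phi'=\delta^2-(p-p')^2$ by (4.1), so $p=p'$.

Two points with the same $m$ and $\delta$ have $c'-c=-(b'-b)$. By the preceding paragraph they coincide as soon as $\Phi\Phi'\ge\delta^2$. This proves uniqueness. The maps $\xi$ are uniformly bounded on compact sets. A failure of equicontinuity would give, in the limit, two distinct points with the same $m$ and $\delta$ and with $\Phi\Phi'\ge\delta^2$, which we have just excluded. The Arzelà–Ascoli theorem completes ii).

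As a function of $m$, the quantity $b+\kappa u$ is continuous and differs from $m$ by a bounded amount. Brouwer's theorem gives iii).

We have seen that $b$ determines $p$ on $\Gamma_\delta$. The function $p_\delta$ is bounded and has a closed graph, so it is continuous. It is nondecreasing in $\delta$ by (4.2) with $t=0$. The exchange symmetry gives the same for $q_\delta$.

For v), choose $\xi,\xi'\in\Gamma_\delta$ with $b=c'=\zeta$. Then $\Phi=p_\delta(\zeta)+q_\delta(\zeta)$, while $\Phi'\le p'+q+2|u'|^2+2|u|^2\le4\delta$. □

**Definition 4.2.** A leaf is *decided at* $(\zeta,\delta)$ if $p_\delta$ does not take the value $\delta/8$ on $B(\zeta,4\sqrt\delta)$.

The next lemma shows that a decision persists at all lower levels.

**Lemma 4.3.** *Let $\varepsilon\le1/256$, and let an $\varepsilon$-leaf be decided at $(\zeta,\delta)$. Then each of its points with level at most $\delta$ and with $c\in B(\zeta,\sqrt\delta)$ satisfies $\max(p,q)\ge4\min(p,q)$.*

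*Proof.* By continuity and Lemma 4.1 v), one of $p_\delta$ and $q_\delta$ is at least $\delta/8$ on all of $B(\zeta,4\sqrt\delta)$.

Suppose that $p_\sigma\ge\sigma/8$ on $B(\zeta,\rho)$, where $\rho\ge\sqrt\sigma$. A point of $\Gamma_\sigma$ with $c\in B(\zeta,\rho-\sqrt\sigma)$ has $b\in B(\zeta,\rho)$, so $q\le8\varepsilon\sigma\le\sigma/32$. For $\sigma/4\le\sigma'\le\sigma$, parts iv) and v) of Lemma 4.1 now give $q_{\sigma'}\le\sigma'/8$ and $p_{\sigma'}\ge\sigma'/8$ on the smaller ball.

Apply this step, or its mirror image, with $\sigma=\delta,\delta/4,\delta/16,\dots$. The total loss of radius is $2\sqrt\delta$. Thus for every $\sigma\le\delta$, one of $p_\sigma$ and $q_\sigma$ is at least $\sigma/8$ on all of $B(\zeta,2\sqrt\delta)$. A point as in the statement, of level $\sigma$, has both $b$ and $c$ in this ball. Hence $\max(p,q)\ge\sigma/8$ and $\min(p,q)\le\sigma/32$. □

**Proposition 4.4.** *Every $0$-leaf is decided somewhere.*

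*Proof.* Suppose that the class $\mathcal U$ of nowhere decided $0$-leaves is nonempty. It is closed under translations, dilations and limits. For $\Gamma\in\mathcal U$,

$$
\text{neither }p_1\text{ nor }q_1\text{ vanishes on a nonempty open set.}
\tag{4.3}
$$

Indeed, on such a set we would have $p_\delta=0$ for all $\delta\le1$, or $p_\delta\ge\delta/4$ for all $\delta\le1$. Either makes $\Gamma$ decided at a small level. Since $pq=0$ on $\Gamma$, it follows from (4.3) that $p_1$ has a zero. Define

$$
Z(\Gamma)=\{b\in H:(b,b,0,\delta)\in\Gamma\text{ for all }\delta>0\}.
$$

*Step 1: magnifying zeros of $p$ produces points of $Z$.* Let $(b,b+u,0,q)\in\Gamma_\delta$ and $\delta'<\delta$. Take $\xi'\in\Gamma_{\delta'}$ with $b'+c'=2b+(\delta'/\delta)u$. Then $u'/\delta'-u/\delta=-2t/\delta'$, and (4.2) becomes

$$
|t|^2\Big(\frac1\delta-\frac3{\delta'}\Big)+p'\Big(\frac1\delta-\frac1{\delta'}\Big)\ge0 .
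$$

So $t=0$ and $p'=0$. In other words,

$$
\big(b,\ b+(\delta'/\delta)u,\ 0,\ q'\big)\in\Gamma_{\delta'}\quad\text{for some }q'.
\tag{4.4}
$$

Now fix $\delta$, and suppose that $p_\delta(b_j)=0$, $\tau_j\to\infty$ and $\tau_j(b_j-o_j)\to\zeta$. Let $\Gamma^*$ be a limit of the leaves obtained from $\Gamma$ by translating by $-o_j$ and then dilating by $\tau_j$. For any $\sigma>0$, use (4.4) with $\delta'=\sigma/\tau_j^2$. After dilation the level is $\sigma$ and $|c-b|\le\sigma/(\tau_j\sqrt\delta)$. Therefore $\zeta\in Z(\Gamma^*)$. In particular, some member of $\mathcal U$ has $Z\ne\emptyset$.

*Step 2: $Z(\Gamma)$ is convex.* Let $\zeta$ be a convex combination of $b_0,b_1\in Z(\Gamma)$, and put $D=|b_0-b_1|$. For large $\delta$ set $\kappa=\delta^{-1/2}$, and choose $\xi\in\Gamma_\delta$ with $b+\kappa u=\zeta$. Apply (4.2) to $\xi$ and $(b_i,b_i,0,\delta')$, and let $\delta'\to\infty$. This gives

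$$
p\le|b_i-b|^2-2(b_i-b)\cdot u\qquad(i=0,1).
$$

Taking the convex combination that defines $\zeta$, we obtain $p\le D^2+\kappa^2|u|^2-2\kappa|u|^2$. Hence $p+\kappa|u|^2\le D^2$.

It follows that $q\ge\delta-D^2-D^2\sqrt\delta>0$, so $p=0$. It also follows that $b\to\zeta$ and $u/\delta\to0$ as $\delta\to\infty$. By (4.4), $\zeta\in Z(\Gamma)$.

*Step 3: a leaf with $Z$ of maximal dimension.* Choose a member of $\mathcal U$ for which $Z$ has the largest possible dimension. Magnify it at a relative interior point of $Z$. We obtain $\Gamma\in\mathcal U$ such that $Z(\Gamma)$ contains a linear subspace $A$ of this dimension. By (4.3), $A\ne H$. Let $\pi$ be the orthogonal projection onto $A$. We claim that, for each $\delta$,

$$
\text{all zeros of }p_\delta\text{ sufficiently close to }A\text{ lie in }A.
\tag{4.5}
$$

Otherwise take zeros $b_j\notin A$ with $|b_j-\pi b_j|\to0$. Apply Step 1, along a subsequence, with $o_j=\pi b_j$ and $\tau_j=1/|b_j-\pi b_j|$. The convex set $Z(\Gamma^*)$ then contains $A$ and a unit vector orthogonal to $A$. This contradicts maximality.

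*Step 4: the contradiction.* Suppose that $\xi(m,\delta)$ has $b\in A$. Then $p=0$. Lemma 4.1 i), applied to $\xi$ and $(b+t,b+t,0,\delta)$, gives $t\cdot u\le|t|^2$ for all $t\in A$. So $u\perp A$, and

$$
b=\pi m,\qquad c=2m-\pi m,\qquad q=\delta-4|m-\pi m|^2 .
\tag{4.6}
$$

Consider the tube $\Omega=\{m:4|m-\pi m|^2<\delta\}$. The set of $m\in\Omega$ for which $b\in A$ contains $A$ and is closed in $\Omega$. It is also open. At such an $m$ we have $q>0$ by (4.6), so $p=0$ nearby, and (4.5) applies. Thus (4.6) holds on $\Omega$, and by continuity on its closure.

On the boundary of $\Omega$, (4.6) says that $q_\delta(c)=0$ whenever $|c-\pi c|^2=\delta$. By monotonicity in $\delta$, we get $q_1(c)=0$ whenever $|c-\pi c|\ge1$. This contradicts (4.3). □

The following consequence is a standard porosity argument.

**Corollary 4.5.** *There are $\varepsilon_0\in(0,1/256]$ and $\alpha,C>0$, depending only on $k$, with the following property. Let $\Gamma$ be an $\varepsilon_0$-leaf, $W\subset H$ a unit cube, and $\delta\le1$. The set of $c\in W$ that occur in a point of $\Gamma$ with level at most $\delta$ and $\max(p,q)<4\min(p,q)$ has measure at most $C\delta^\alpha$.*

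*Proof.* There is an integer $N\ge256$ such that every $(1/N)$-leaf is decided at some $(\zeta,\sigma)$ with $|\zeta|\le N$ and $1/N\le\sqrt\sigma\le N$. Otherwise a sequence of counterexamples would have a nowhere decided $0$-leaf as a limit. Put $\varepsilon_0=1/N$.

By translation and dilation, every cube of side $\ell$ contains a ball $B(\zeta,\sqrt\sigma)$ such that $\sqrt\sigma\ge\ell/(4N^2)$ and $\Gamma$ is decided at $(\zeta,\sigma)$. Fix an integer $n\ge4N^2\sqrt k$ and divide the cube into $n^k$ equal subcubes. One of them lies in this ball. By Lemma 4.3, all points with $c$ in this subcube and level at most $(\ell/n)^2$ satisfy $\max(p,q)\ge4\min(p,q)$.

Start with $W$, discard this subcube, and repeat in each of the others. For $\delta\le n^{-2j}$, the set in question survives $j$ rounds. Its measure is therefore at most $(1-n^{-k})^j$. □

## 5 Instability of weighted analytic centers

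Let $\gamma$ be admissible with unique centers over $\mathcal T$. Write $\psi(c,\delta,v)$ for the value of $\ln(p/q)$ at $z_c(\delta v)$. The next lemma turns an estimate for each target into a statement about a fixed problem.

**Lemma 5.1.** *Let $\mathcal T'\subset\mathcal T$ be a compact submanifold without boundary, of dimension $l\ge1$. Let $H'\subset H$ be a nonzero subspace, and let $\psi_0\in\mathbb R$ and $\eta,\alpha>0$. Put*

$$
\Sigma_j(v)=\{c\in H':|\psi(c,\delta,v)-\psi_0|<\eta\ \text{ for some }\delta\in[2^{-j-1},2^{-j}]\}.
$$

*Assume that*

*a) for all $c\in H'$ and $\delta>0$, some $v\in\mathcal T'$ has $\psi(c,\delta,v)=\psi_0$;*

*b) for each unit cube $W\subset H'$, the measure of $W\cap\Sigma_j(v)$ is $O(2^{-\alpha j})$, uniformly in $v\in\mathcal T'$.*

*Let $0<\theta<\alpha/l$. Then for almost every $c\in H'$ and all sufficiently small $\delta$ there are $v,v'\in\mathcal T'$, joined in $\mathcal T'$ by a path of length at most $\delta^\theta$, such that*

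$$
\operatorname{dist}\big(z_c(\delta v),z_c(\delta v')\big)\ge\eta/\sqrt2 .
$$

*Proof.* The set of pairs $(c,v)$ with $c\in\Sigma_j(v)$ is open. Let $\phi_j(c)$ be the volume of its section in $\mathcal T'$, and choose $\alpha'\in(l\theta,\alpha)$. By b) and Fubini's theorem, $\sum_j2^{\alpha'j}\phi_j$ is integrable over each unit cube. So for almost every $c$ we have $\phi_j(c)\le2^{-\alpha'j}$ for all large $j$.

Fix such a $c$, let $\delta\in[2^{-j-1},2^{-j}]$, and take $v$ from a). The geodesic ball of radius $\delta^\theta$ about $v$ has volume at least a fixed positive multiple of $\delta^{l\theta}$. For large $j$ this exceeds $\phi_j(c)$. The ball then contains a $v'$ with $|\psi(c,\delta,v')-\psi_0|\ge\eta$, and Lemma 3.1 iii) applies. □

**Theorem 5.2.** *Let $K$ be a non-polyhedral symmetric cone, and let $f$ be as in Section 3. There are $\varepsilon_0,\theta>0$, depending only on $K$, with the following property.*

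*Let $v_0\in K^\circ$ have trace one, and let $f$ be a spectral idempotent of $v_0$ with eigenvalue at least $1-\varepsilon_0$. Let $\gamma$ be an admissible map with unique centers over $\mathcal T=\mathcal Qv_0$. Then for almost every $c\in H$ and all sufficiently small $\delta>0$ there are $v,v'\in\mathcal T$ with*

$$
\|v-v'\|\le\delta^\theta\qquad\text{and}\qquad\operatorname{dist}\big(z_c(\delta v),z_c(\delta v')\big)\ge\tfrac12 .
$$

*Moreover, $v$ and $v'$ are joined in $\mathcal T$ by a path of length at most $\delta^\theta$.*

*Proof.* Take $\varepsilon_0$ and $\alpha$ from Corollary 4.5, valid for each of the finitely many values of $k$ that occur for $K$. We use Lemma 5.1 with $\mathcal T'=\mathcal T$, $H'=H$, $\psi_0=0$, $\eta=\ln4$ and $\theta=\alpha/\dim E$. Condition b) follows from Proposition 3.4 and Corollary 4.5.

For a), recall that the centers of level $\delta$ correspond to the elements $U\in\delta\mathcal T$. At $U=\delta v_0$ we have $u=0$ and $p>q$. The element $v_0$ has a second primitive spectral idempotent in the simple ideal of $f$, with eigenvalue at most $\varepsilon_0$. Some element of $\mathcal Q$ maps this idempotent to $f$ [3, Section IV.2]. It maps $\delta v_0$ to a $U$ with $u=0$ and $p<q$. Since $\mathcal T$ is connected, some center has $p=q$. □

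**Corollary 5.3.** *Let $K$, $v_0$ and $\theta$ be as in Theorem 5.2. Every homogeneous congruent square-root field satisfies one of the following alternatives.*

*i) There is a problem for which $\gamma'$ is singular at some strictly feasible point.*

*ii) For almost every $c$ and all sufficiently small $\delta$, the problem $(\mathrm{LS}_c)$ has a point $z$ with $\gamma(z)\in\delta\mathcal T$ and*

$$
\|M(z)\gamma'(z)^{-1}\|\ge\tfrac12\lambda_r(v_0)\,\delta^{-\theta}.
$$

*Consequently, a symmetric cone is polyhedral if and only if it has a homogeneous congruent square-root field with the following property: for every $\beta\in(0,1)$, the operator $M\gamma'^{-1}$ exists and is bounded, uniformly over all problems, on $\{z\in\mathcal F^\circ:\lambda_r(\gamma(z))\ge\beta\langle x,s\rangle/r\}$.*

*Proof.* Suppose that i) fails. By Theorem 2.2, centers are unique and depend differentiably on the target. Let $v(\tau)$ be the path from Theorem 5.2, with unit speed, and put $z(\tau)=z_c(\delta v(\tau))$. Somewhere on this path $\|\dot z\|_z\ge\frac12\delta^{-\theta}$, while $\|\gamma'\dot z\|=\delta$. Lemma 2.4 ii) gives ii).

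This proves the "if" part of the last statement. A polyhedral symmetric cone is an orthant, and there the classical field has $\gamma'=M$. □

## 6 Sharp bounds in the semidefinite case

Let $K$ be the cone of real positive semidefinite matrices of order $r\ge2$, and let $f=\operatorname{Diag}(1,0,\dots,0)$. Call $\gamma$ *equivariant* if $\gamma(QxQ^T,QsQ^T)=Q\gamma(x,s)Q^T$ for all orthogonal $Q$. The map $\gamma_C$ of Example 2.5 is equivariant.

**Theorem 6.1.** *Let $\mathcal T$ be the orbit with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ of sum one, and assume that*

$$
\big(\sqrt{\lambda_1}-\sqrt{\lambda_r}\big)^2>\tfrac12 .
\tag{6.1}
$$

*Let $\gamma$ be admissible with unique centers over $\mathcal T$. If $r\ge3$, assume also that $\gamma$ is equivariant. Then the conclusion of Theorem 5.2 holds for every $\theta\in(0,1/2)$, with the lower bound $\frac12$ on the distance replaced by a positive constant that depends only on $\mathcal T$.*

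For example, (6.1) holds for every $r$ when $\lambda_2=\dots=\lambda_r=1/(8r)$. The instability thus occurs within the wide neighborhood with $\beta=1/8$.

*Proof.* *Reduction to one dimension.* Let $H'$ be the first coordinate axis of $H=\mathbb R^{r-1}$. For $c\in H'$, the homeomorphism (3.3) commutes with sign changes of the coordinates $3,\dots,r$. The fixed set of these sign changes in $\mathcal T$ is a finite disjoint union of circles and points.

One of its components is the circle $\mathcal C$ of matrices $\operatorname{Diag}(U_1,\lambda_2,\dots,\lambda_{r-1})$, where the $2\times2$ block $U_1$ has eigenvalues $\lambda_1$ and $\lambda_r$. The image $\mathcal T'=h_{c,\delta}(\mathcal C)$ is again such a circle. By continuity it does not depend on $(c,\delta)\in H'\times(0,\infty)$. For $r=2$ we simply have $\mathcal T'=\mathcal C=\mathcal T$.

Fix $v\in\mathcal T'$. The centers $z_c(\delta v)$ with $c\in H'$ have $U\in\delta\mathcal C$, and hence $b\in H'$. As in Proposition 3.4, they form a leaf over $H'\cong\mathbb R$. On this leaf put

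$$
\Lambda=1-\lambda_1-\lambda_r,\qquad\omega=\frac{p-q+\Lambda\delta}{2\delta},\qquad\hat u=\frac u{\sqrt\delta}.
$$

The determinant of the leading block of $U$ is $p(q-\Lambda\delta)=\lambda_1\lambda_r\delta^2$. Hence $(\omega,\hat u)$ lies on the closed curve

$$
\hat u^2+2\sqrt{\omega^2+\lambda_1\lambda_r}=\lambda_1+\lambda_r ,
\tag{6.2}
$$

which parametrizes $\mathcal C$. Moreover, $\psi$ is a strictly increasing continuous function of $\omega$. Let $\psi_0$ be its value at $\omega=0$. Condition a) of Lemma 5.1 then holds.

*The leaf crosses $\omega=0$ in one sense of rotation only.* For two points of level one, with $\Delta=m'-m$, direct calculation gives

$$
\tfrac12(\Phi'-\Phi)=\omega'-\omega-(u+u')\Delta,\qquad
\tfrac12(\Phi'+\Phi)=1+(b'-b)(c'-c)\le1+\Delta^2 .
$$

Since $\Phi\Phi'\ge1$, the first quantity has square at most $2\Delta^2+\Delta^4$. After dilation we find that $\omega$ is locally Lipschitz in $m$ at every level, and that

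$$
\big|\sqrt\delta\,\partial_m\omega-2\hat u\big|\le\sqrt2\quad\text{almost everywhere.}
\tag{6.3}
$$

By (6.1) and (6.2), there are $\omega_0,\nu>0$ such that the part $|\omega|\le\omega_0$ of the curve consists of two arcs on which $2|\hat u|\ge\sqrt2+\nu$. Define a continuous map $\Theta$ from the curve to $\mathbb R/4\omega_0\mathbb Z$ as follows. It equals $\omega$ on the arc with $\hat u>0$, equals $2\omega_0-\omega$ on the arc with $\hat u<0$, and is constant on each of the two remaining arcs.

Lift $\Theta$ to a real function on the half-plane of pairs $(m,\delta)$. By (6.3), this function is nondecreasing in $m$. Its derivative in $m$ is at least $\nu/\sqrt\delta$ almost everywhere on the set where $|\omega|<\omega_0$.

*There are few crossings.* The quantities $\omega$ and $\hat u$ are invariant under translations and dilations. By the equicontinuity in Lemma 4.1 ii), there is a $\rho\in(0,1)$, independent of $v$, such that $\omega$ and $\Theta$ change by at most $\omega_0/2$ in any step from $(m,\delta)$ to $(m',\delta')$ with

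$$
|m'-m|\le\rho\sqrt\delta,\qquad|\delta'/\delta-1|\le\rho .
$$

Let $W$ be a unit interval, $I$ the concentric interval of length three, and $\delta\le1$. The endpoints of $I$ at level $\delta$ can be joined through level one in $O(1+\ln(1/\delta))$ such steps. This bounds the increase of $\Theta$ along $I$. The set $G(\delta)=\{m\in I:|\omega(m,\delta)|<\omega_0\}$ therefore has measure

$$
|G(\delta)|=O\big(\sqrt\delta\,(1+\ln(1/\delta))\big).
\tag{6.4}
$$

*Conclusion.* Choose $\eta$ so that $|\psi-\psi_0|<\eta$ implies $|\omega|<\omega_0/2$. In $[2^{-j-1},2^{-j}]$ fix a grid of $O(1/\rho)$ levels with relative spacing at most $\rho$, and put $\ell=2^{-j/2}$.

Let $c\in W\cap\Sigma_j(v)$. The corresponding point has $|m-c|\le\ell/2$ and $|\omega|<\omega_0/2$. So for some grid level $\delta'$, the set $G(\delta')\cap[c-\ell,c+\ell]$ contains an interval of length $\rho\ell$. By Fubini's theorem, the $c$ with this property for a given $\delta'$ have measure at most $2|G(\delta')|/\rho$. Hence (6.4) gives

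$$
|W\cap\Sigma_j(v)|=O(j\,2^{-j/2}).
$$

Lemma 5.1 now applies with $l=1$ and any $\alpha<1/2$. It proves the claim for almost every $c\in H'$. For $r\ge3$, equivariance shows that the validity of the claim at $c\in H$ depends only on $|c|$. □

**Proposition 6.2.** *The exponent $1/2$ cannot be exceeded. For the map $\gamma_C$, every orbit $\mathcal T$ and every $c$, there is a constant $C$ such that*

$$
\operatorname{dist}\big(z_c(\delta v),z_c(\delta v')\big)\le C\delta^{-1/2}\|v-v'\|\qquad(v,v'\in\mathcal T,\ 0<\delta\le1).
$$

*Proof.* Let $G=\begin{pmatrix}\sqrt\delta&c^T\\0&I\end{pmatrix}$. The isometry $(x,s)\mapsto(GxG^T,\delta G^{-T}sG^{-1})$ carries $(\mathrm{LS}_0)$ to $(\mathrm{LS}_c)$. It carries $z_0(\tilde v)$ to $z_c(\delta v)$, where the flag of leading eigenspaces of $\tilde v\in\mathcal T$ is the image under $G^T$ of that of $v$.

On each Grassmannian, $G^T$ acts with Lipschitz constant at most its condition number, which is $O(\delta^{-1/2})$. The center $z_0(\tilde v)$ is a nondegenerate minimizer of a barrier problem that depends smoothly on $\tilde v\in\mathcal T$. It is therefore a Lipschitz function on this compact manifold. □

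For $r=2$, condition (6.1) says that $\lambda_1/\lambda_2>7+4\sqrt3$. Below this ratio, the simplest square-root field already gives uniqueness and stability. The proof uses the positivity argument customary for such Newton systems, compare [5, 13].

**Theorem 6.3.** *Let $r=2$, $\gamma(x,s)=x^{1/2}sx^{1/2}$ and $1\le\kappa<7+4\sqrt3$. In every problem, every positive definite target with eigenvalue ratio at most $\kappa$ has exactly one center. At these centers, $\|M\gamma'^{-1}\|$ is bounded by a constant that depends only on $\kappa$.*

*Proof.* Let $\gamma(z)=v$. By homogeneity we may assume that $v=I+\bar v$, where $\bar v$ has eigenvalues $\pm\rho$ and

$$
0\le\rho\le(\kappa-1)/(\kappa+1)<\sqrt3/2 .
$$

For $d\in L\oplus L^\perp$, let $\dot a$ be the derivative of $a=x^{1/2}$ in the direction $d_x$. Put $N=a^{-1}\dot a$, $h=a^{-1}d_xa^{-1}=N+N^T$ and $\sigma=ad_sa$. Then

$$
\gamma'd=N^Tv+vN+\sigma,\qquad\langle h,\sigma\rangle=0 .
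\tag{6.5}
$$

Write $h=h_0I+\bar h$, where $\bar h$ has eigenvalues $\pm t$ with $t\ge0$. Write $2N=h+\tau J$, where $J$ is the rotation by a right angle. The matrix $N$ is similar to a symmetric matrix, and $(\bar h+\tau J)^2=(t^2-\tau^2)I$. Therefore $|\tau|\le t$. For a suitable angle $\varphi$,

$$
\begin{aligned}
\tfrac12\langle h,\gamma'd\rangle
&=h_0^2+t^2+2h_0t\rho\cos\varphi+\tau t\rho\sin\varphi\\
&\ge(h_0+t\rho\cos\varphi)^2+t^2\big(1-\rho^2+\rho^2\sin^2\varphi-\rho|\sin\varphi|\big)\\
&\ge(h_0+t\rho\cos\varphi)^2+t^2\big(\tfrac34-\rho^2\big).
\end{aligned}
$$

Thus $\|h\|\le C\|\gamma'd\|$, with $C$ depending only on $\kappa$. The same kind of bound follows for $N$, for $\sigma$ by (6.5), and hence for $\|d\|_z$. So $\gamma'$ is nonsingular, and Lemma 2.4 ii) bounds $M\gamma'^{-1}$.

The map $\gamma:\mathcal F^\circ\to K^\circ$ is proper, because feasible sets with bounded duality gap are bounded and $\det\gamma=\det x\det s$. Over the open convex cone of targets with ratio below $7+4\sqrt3$, it is a local diffeomorphism and therefore a covering. This covering has one sheet, since $\gamma(z)=I$ holds only at the corresponding point of the central path. □
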